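# Multi-state Neural Networks: from the Hamiltonian to the Maximal Mutual Information under Extreme Dilution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information an extremely diluted Hebbian network can recall when its dynamics comes from a Hamiltonian. Throughout, the dilution is asymmetric, the neurons have finitely many states, and the learning rule is additive and centred. If the rule has the symmetry required by a pair Hamiltonian, recall adds at most $1/4$ nat per coupling to the information in the cue. A three-state Hamiltonian with sparse, sign-biased patterns approaches this value. For Hamiltonians of the Blume-Emery-Griffiths type, with any number of features and states, we obtain the whole optimal curve. At load $\alpha$, from a cue with squared normalized overlap $c>0$, the supremum of the information per coupling is $\frac\alpha2\ln(1+r/\alpha)+\frac14(1-r)^2$, where $r=\max(c,1-\alpha)$. It is approached by time-independent Hamiltonians, chosen according to $\alpha$ and $c$, whose final overlap is close to one.

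## 1. Introduction

An attractor network is judged by how much it recalls and by how poor a cue it accepts. Dominguez Carreta and Korutcheva [1] addressed both aims with one construction. They expanded the mutual information between a three-state neuron and a pattern, and arrived at a Blume-Emery-Griffiths (BEG) Hamiltonian with two Hebbian couplings per connection. For the extremely diluted network they plotted the information against the load, with initial overlap $1$ or $10^{-6}$. They suggested that the method gives nearly optimal retrieval and extends to larger alphabets.

The construction has since been carried over to $Q$ states [2]. The dynamics [3], rigorous storage capacity [4] and modes of recall [5] of the BEG network have also been studied. These works evaluate particular Hamiltonians. We ask for the standard against which to measure them: *what is the envelope of the information curves of all such Hamiltonians, and how far does it drop when the cue is weak?*

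The closest results concern binary patterns. For the fully connected sparse Hebbian memory, Palm and Sommer found a static information capacity of $1/4$ nat per synapse, half the hetero-associative value [6]. The information gained by completing a cue in one step is smaller, $1/8$ nat [7]. Grosskinsky [8] optimized the information of a diluted binary network under the condition that the overlaps improve. We know of no earlier sharp bound covering all alphabets and all iterated neuron rules.

We give two answers, both for the diluted architecture of [1] and for additive, centred learning rules. First, the symmetry needed for a Hamiltonian limits the information gained during recall to $1/4$ nat per coupling (Theorem 1). Three states suffice to approach this limit (Theorem 4). The loss of a factor two cannot be explained by counting the entries of a symmetric matrix, because the connections $i\to j$ and $j\to i$ are almost never both present.

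Second, among Hamiltonians of the BEG type with arbitrarily many features and states, the envelope is exactly

$$
i^*(\alpha,c)=\frac\alpha2\ln\Big(1+\frac r\alpha\Big)+\frac{(1-r)^2}{4},\qquad r=\max(c,1-\alpha). \tag{1}
$$

Here $\alpha$ is the load and $c>0$ is the squared normalized overlap of the cue (Theorems 2 and 3).

Our tools come from information theory. The relation between information and estimation error [10] gives area theorems for iterative decoders [11], and we adapt that idea. The potential in Theorem 2 is the one of low-rank matrix estimation [12]. Comparing an arbitrary iteration with the Bayesian one is also familiar there [13], and the Bayesian iteration has been applied to Hebbian matrices with finitely many patterns [14]. The optimal patterns are superposition codes [15], whose estimation errors were studied in [16]. What we add are the bounds for networks, the formula (1), and fixed Hamiltonians that approach them.

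Section 2 defines the networks. Section 3 derives their mean-field theory and the upper bounds. Section 4 constructs the Hamiltonians and follows their macro-dynamics. Section 5 describes the resulting diagram, and Section 6 concludes.

## 2. The model

Each of $N$ neurons receives input from a set $\partial i$ of $C$ others, chosen uniformly and independently for each $i$. There are $p=\lfloor\alpha C\rfloor$ patterns. Their entries $\xi_i^\mu$ are independent copies of a vector $X\in\mathbb R^D$ with finitely many values, mean zero and covariance $\mathbb 1$. Each connection carries $d$ couplings,

$$
J^k_{ij}=\frac1C\sum_{\mu=1}^p\xi_i^\mu\cdot A_k\xi_j^\mu,\qquad \langle A_k,A_l\rangle\equiv\operatorname{tr}A_k^TA_l=\delta_{kl}. \tag{2}
$$

Up to linear combinations, this includes every additive rule $\sum_\mu W_k(\xi_i^\mu,\xi_j^\mu)$ on a finite alphabet whose kernels have mean zero in each argument. One takes for $X$ an orthonormal basis of the centred functions of a letter.

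We call the rule *reciprocal* if the span of the $A_k$ is closed under transposition. This is necessary for a pair energy $\sum_kJ^k_{ij}U_k(\sigma_i,\sigma_j)$, with linearly independent $U_k$, to be invariant under $i\leftrightarrow j$. The map

$$
\mathcal T(R)=\sum_kA_kRA_k^T \tag{3}
$$

preserves positive semidefinite matrices and does not depend on the orthonormal basis of the span. For a reciprocal rule the $A_k^T$ form another such basis, so $\mathcal T$ is self-adjoint.

The neuron states lie in a finite set $S\subset\mathbb R^n$, and the fields are

$$
h^k_{i,t}=\sum_{j\in\partial i}J^k_{ij}\,\sigma_{j,t}\in\mathbb R^n. \tag{4}
$$

All neurons are updated in parallel by the same rule, with independent randomness. The transition probabilities may depend on $t$ and on the neuron's own present and past states and fields. We assume that they are continuous in the fields. Discontinuities are harmless if the limiting fields avoid them almost surely, as for the zero-temperature rule of [1].

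The main example has $n=D$, symmetric $A_k$, and the Hamiltonian

$$
\mathcal H=-\frac12\sum_k\sum_{i\ne j}J^k_{ij}\,\sigma_i\cdot A_k\sigma_j+\sum_iV(\sigma_i). \tag{5}
$$

As in [1], its heat-bath rule is run on the diluted graph:

$$
\Pr(\sigma_{i,t+1}=s)\propto\exp\frac1T\Big[\sum_ks\cdot A_kh^k_{i,t}-V(s)\Big]. \tag{6}
$$

We say that (5) is of *BEG type* if $D=d$ and $A_k$ is the projector on the $k$th coordinate. Each feature then has its own Hebb matrix. The network of [1], with activity $a$, has $d=2$, $V=0$ and

$$
X=\Big(\frac{\xi}{\sqrt a},\frac{\xi^2-a}{\sqrt{a(1-a)}}\Big),\qquad s=\Big(\frac{\sigma}{\sqrt a},\frac{\sigma^2}{\sqrt{a(1-a)}}\Big).
$$

The cue concerns the first pattern. The pairs $(\xi_i^1,\sigma_{i,0})$ are i.i.d. and independent of the graph and the other patterns. In a *partial cue of size $c$*, each neuron independently shows its pattern value with probability $c$ and is $0$ otherwise.

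We take $N\to\infty$ and then $C\to\infty$, at fixed $t$. Statements about large $t$ refer to the limiting dynamics. The information per coupling is

$$
i_t=\frac\alpha d\,I(X;\sigma_t), \tag{7}
$$

where $I$ is the single-site mutual information in nats. The quantity plotted in [1] is $d$ times (7).

## 3. Mutual Information

### 3.1 Mean-field theory

The limit is of the kind found by Derrida, Gardner and Zippelius [9]. We give a proof because our patterns need not be symmetric and our neurons may have memory.

**Proposition 1.** *The pattern, states and fields at one site converge in law to the process that follows the update rule with fields*

$$
h^k_t=E[\sigma_tX^T]\,A_k^TX+\sqrt\alpha\,\zeta^k_t,\qquad E[\zeta^k_t(\zeta^l_s)^T]=\delta_{kl}\,E[\sigma_t\sigma_s^T]. \tag{8}
$$

*Here $\zeta$ is centred Gaussian and independent of $(X,\sigma_0)$.*

*Proof.* As $N\to\infty$, the ancestors of a site $i$ up to any fixed generation form a tree with probability tending to one. On the tree put $\tau_j=(\sigma_{j,0},\dots,\sigma_{j,t})$. The pairs $((\xi_j^\mu)_\mu,\tau_j)$, $j\in\partial i$, are i.i.d. and independent of the patterns and the cue at $i$.

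Let $g_j=p^{-1/2}\sum_{\mu\ge2}\xi_j^\mu$. We use induction on $t$, with the additional claim that $g_j$ is asymptotically independent of $(\xi^1_j,\tau_j)$. This holds at $t=0$. Since $g_j$ is bounded in $L^2$, the claim gives $E[g_j\tau_j^T]\to0$. By exchangeability,

$$
E[\xi_j^\mu\tau_j^T]=o(p^{-1/2})\qquad(\mu\ge2). \tag{9}
$$

The fields at $i$ up to time $t$ are $\sum_\mu(M^\mu)^TA_k^T\xi_i^\mu$, where $M^\mu=C^{-1}\sum_{j\in\partial i}\xi_j^\mu\tau_j^T$. By the law of large numbers, $\mu=1$ gives the signal in (8). With $Q=\lim E[\tau_j\tau_j^T]$, we claim that in probability

$$
\max_{\mu\ge2}|M^\mu|\to0,\qquad \frac1{\sqrt p}\sum_{\mu\ge2}M^\mu\to0,\qquad \sum_{\mu\ge2}M^\mu_{xa}M^\mu_{yb}\to\alpha\,\delta_{xy}Q_{ab}. \tag{10}
$$

The first limit follows from (9), Hoeffding's inequality and a union bound. The second quantity is $C^{-1}\sum_jg_j\tau_j^T$, which has mean $o(1)$ and variance $O(1/C)$.

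The third quantity is $C^{-2}\sum_{j,j'}v_j\cdot v'_{j'}$, with $v_j=(\xi^\mu_{jx}\tau_{ja})_{\mu\ge2}$ and $v'_j=(\xi^\mu_{jy}\tau_{jb})_{\mu\ge2}$. The terms $j=j'$ give the stated limit by the law of large numbers. For the rest, (9) gives $|Ev_j|,|Ev_j'|=o(1)$. Since $\tau_j$ is bounded, $E(v_j\cdot z)^2=O(|z|^2)$ for every fixed $z$, and likewise for $v_j'$. Expand the second moment of the sum over $j\neq j'$. A term with three or four distinct indices is $o(1)$, and each of the $O(C^2)$ other terms is $O(p)$. After division by $C^4$ the total tends to zero, which proves (10).

Conditionally on the inputs, the cross-talk and $g_i$ are sums of independent, centred, uniformly small terms. They are independent of $(\xi_i^1,\sigma_{i,0})$. By (10) and Lindeberg's theorem they converge to independent Gaussians, and the cross-talk has covariance $\alpha\langle A_k,A_l\rangle Q$. Continuity of the update rule carries both claims to time $t+1$. ∎

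For a network of BEG type only the $k$th component of $h^k_t$ is used. It equals

$$
h_{k,t}=m_{k,t}X_k+\sqrt{\alpha q_{k,t}}\,Z_k,\qquad m_{k,t}=E[X_k\sigma_{k,t}],\quad q_{k,t}=E[\sigma_{k,t}^2], \tag{11}
$$

with independent standard Gaussians $Z_k$. The *quality* of the cue in feature $k$ is $c_k=m_{k,0}^2/q_{k,0}\in[0,1]$, with $0/0=0$. A partial cue of size $c$ has $m_{k,0}=q_{k,0}=c_k=c$.

We need some standard facts about the channel $Y_\Gamma=\Gamma^{1/2}X+Z$, where $\Gamma\succeq0$. Let $\omega$ be side information, with $(X,\omega)$ independent of $Z$, and put

$$
\mathcal I(\Gamma)=I(X;Y_\Gamma\mid\omega),\qquad \psi(\Gamma)=E[\hat X\hat X^T],\qquad \hat X=E[X\mid Y_\Gamma,\omega].
$$

For $\Delta\succeq0$, observing $Y_{\Gamma+\Delta}$ is equivalent to observing $Y_\Gamma$ and $Y_\Delta$ with independent noises. Hence $\mathcal I$ and $\psi$ are increasing, and $0\preceq\psi\preceq\mathbb 1$. The theorem of Guo, Shamai and Verdú [10], applied conditionally on $(Y_\Gamma,\omega)$, states that for $s\ge0$

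$$
\frac{d}{ds}\,\mathcal I(\Gamma+s\Delta)=\tfrac12\big\langle\mathbb 1-\psi(\Gamma+s\Delta),\Delta\big\rangle. \tag{12}
$$

In particular the information is concave in $s$. Finally, the maximum-entropy property of the Gaussian gives, for any random $U\in\mathbb R^d$,

$$
I(U;U+Z)\le\tfrac12\sum_k\ln(1+EU_k^2)\le\tfrac d2\ln\big(1+E|U|^2/d\big)\le\tfrac12E|U|^2. \tag{13}
$$

### 3.2 Derivation of the bounds

Both bounds have the same origin. Recall can improve a state of quality $u$ only if the estimation error at that quality is below $1-u$. By (12), the information is half the area under the error curve. The area under the line $1-u$ is $1/2$.

**Theorem 1.** *For every reciprocal rule (2), every load, cue and update rule of Section 2, and every $t$,*

$$
i_t-i_0\le\frac\alpha d\,I(X;\sigma_1,\dots,\sigma_t\mid\sigma_0)\le\frac14 .
$$

*Proof.* The first inequality is the chain rule. For the second take $\omega=\sigma_0$. Let $\tau=(\sigma_0,\dots,\sigma_t)$, $M=E[X\tau^T]$ and $Q=E[\tau\tau^T]$. With $Q^+$ the pseudo-inverse, $\rho_t=MQ^+M^T$ is the second-moment matrix of the linear projection of $X$ on the components of $\tau$.

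By (8), the fields up to time $t$ are $M^TA_k^TX+\sqrt\alpha\,\zeta^k$, with independent $\zeta^k\sim\mathcal N(0,Q)$. The range of $M^T$ lies in that of $Q$. Whitening the noise shows that these fields are equivalent to $Y_\Gamma$ with

$$
\Gamma=\frac1\alpha\sum_kA_kMQ^+M^TA_k^T=\frac{\mathcal T(\rho_t)}\alpha .
$$

The states up to time $t+1$ are produced from these fields, $\sigma_0$ and independent randomness. No estimate based on them improves on the conditional expectation, so

$$
\rho_{t+1}\preceq\psi(\mathcal T\rho_t/\alpha),\qquad I(X;\sigma_1,\dots,\sigma_{t+1}\mid\sigma_0)\le\mathcal I(\mathcal T\rho_t/\alpha). \tag{14}
$$

For the same reason $\rho_0\preceq\psi(0)$.

Define $R_{-1}=0$ and $R_s=\psi(\mathcal TR_{s-1}/\alpha)$. Since $\psi$ and $\mathcal T$ are monotone, the $R_s$ increase and $\rho_s\preceq R_s$. Join $R_{-1},R_0,\dots,R_t$ by straight segments. At a point $R$ of the segment from $R_{s-1}$ to $R_s$ we have $\dot R\succeq0$ and

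$$
R\preceq R_s=\psi(\mathcal TR_{s-1}/\alpha)\preceq\psi(\mathcal TR/\alpha).
$$

By (12), along this path,

$$
\alpha\,\dot{\mathcal I}=\tfrac12\langle\mathbb 1-\psi,\mathcal T\dot R\rangle\le\tfrac12\langle\mathbb 1-R,\mathcal T\dot R\rangle .
$$

Because $\mathcal T$ is self-adjoint, the last expression is the derivative of $-\frac14\langle\mathbb 1-R,\mathcal T(\mathbb 1-R)\rangle$. This is the only use of reciprocity. Integration gives

$$
\alpha\,\mathcal I(\mathcal TR_t/\alpha)\le\tfrac14\langle\mathbb 1,\mathcal T\mathbb 1\rangle-\tfrac14\langle\mathbb 1-R_t,\mathcal T(\mathbb 1-R_t)\rangle\le\frac d4 .
$$

Together with (14) this proves the theorem. ∎

For the BEG type we can keep track of the load and of the cue.

**Theorem 2.** *Consider a network of BEG type with the rule (6), or with any rule that uses only $t$ and the current fields (11). For all $t\ge1$,*

$$
i_t\le\frac1d\sum_{k=1}^d i^*(\alpha,c_k).
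$$

*Proof.* Take no side information, and identify a vector $r$ with the matrix $\operatorname{diag}(r_k)$. By (12), the function

$$
\Phi(r)=\alpha\,\mathcal I(r/\alpha)+\tfrac14\sum_k(1-r_k)^2
$$

has right derivatives $\partial_k\Phi=\frac12[r_k-\psi_{kk}(r/\alpha)]$. Let $r^*$ minimize $\Phi$ on $\prod_k[c_k,1]$. Then $\psi_{kk}(r^*/\alpha)\le r_k^*$ for every $k$. This follows from minimality if $r_k^*<1$, and it is automatic if $r_k^*=1$.

Put $r_{k,t}=m_{k,t}^2/q_{k,t}$, so that $r_{k,0}=c_k\le r_k^*$. The fields (11) are equivalent to $Y_{r_t/\alpha}$. Moreover $m_{k,t+1}=E\big[E[X_k|h_t]\,\sigma_{k,t+1}\big]$, so the Cauchy–Schwarz inequality gives $r_{k,t+1}\le\psi_{kk}(r_t/\alpha)$. By induction, $r_t\le r^*$ for all $t$. Using (13),

$$
\alpha I(X;\sigma_{t+1})\le\alpha\,\mathcal I(r^*/\alpha)\le\Phi(r^*)\le\sum_k\min_{c_k\le u\le1}\Big[\frac\alpha2\ln\Big(1+\frac u\alpha\Big)+\frac{(1-u)^2}4\Big].
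$$

The bracket has derivative $u(u+\alpha-1)/[2(\alpha+u)]$. Its minimum is therefore at $u=\max(c_k,1-\alpha)$. ∎

## 4. Macro-dynamics of the Optimal Hamiltonians

**Theorem 3.** *Let $\alpha>0$, $0<c\le1$ and $\varepsilon>0$. There are a pattern law, a Hamiltonian of BEG type with a finite state set, a temperature $T>0$ and a time $t_0$ with the following property. Starting from a partial cue of size $c$, the dynamics (6) satisfies, for all $t\ge t_0$ and all $k$,*

$$
m_{k,t}\ge1-\varepsilon,\qquad q_{k,t}\le1,\qquad i_t\ge i^*(\alpha,c)-\varepsilon .
$$

The state set consists of the pattern letters and of further, undecided states. The proof occupies Sections 4.1 and 4.2.

We may assume $c<1$. Indeed $i^*$ is continuous, and a network built for $c$ near $1$ also serves the full cue, which starts inside the invariant region found below.

### 4.1 Derivation of the patterns

We first design an error curve that stays just below the line $1-u$. Let $r=\max(c,1-\alpha)$. On $[r,1]$ define $P(u)$ by

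$$
\frac{\alpha P(u)}{\alpha+uP(u)}=1-u,\qquad\text{that is,}\qquad\frac1{P(u)}=\frac1{1-u}-\frac u\alpha .
$$

On this interval $1-u\le\alpha$ and $1-u<\sqrt\alpha$. Hence $P$ decreases strictly from $P(r)\le1$ to $P(1)=0$.

Fix an integer $L$ and put $v_l=r+l(1-r)/L$. Let $P_0=1$ and $B_0=0$. For $1\le l\le L$ define

$$
P_l=P(v_l),\qquad u_l=v_{l-1}-\frac r{2L},\qquad B_l=B_{l-1}+\frac12\ln\frac{\alpha+u_lP_{l-1}}{\alpha+u_lP_l}.
$$

The target information curve is the concave function

$$
F(u)=\min_{0\le l\le L}\Big[B_l+\frac12\ln\Big(1+\frac{uP_l}\alpha\Big)\Big],\qquad u\ge0. \tag{15}
$$

Term $l$ is smaller than term $l-1$ exactly when $u>u_l$. So term $l$ is the minimum on $[u_l,u_{l+1}]$, where $u_0=0$ and $u_{L+1}=\infty$. In particular $F=B_L$ for $u\ge u_L$, and $u_L<1$.

Let $e(u)$ be $2\alpha$ times the left derivative of $F$. On $(u_l,u_{l+1}]$ it equals $\alpha P_l/(\alpha+uP_l)$. We have

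$$
e(u)<1-u\qquad(c\le u<1). \tag{16}
$$

Indeed, if $c\le u<r$, then $r=1-\alpha$ and $e(u)\le\alpha/(\alpha+u)<1-u$. If $u\ge r$, then $l\ge1$ and $u<v_l$, so $P_l<P(u)$.

As $L\to\infty$, $e(u)$ tends to $\alpha/(\alpha+u)$ on $(0,r)$ and to $1-u$ on $(r,1)$. Thus $\alpha F(1)=\frac12\int_0^1e\to i^*(\alpha,c)$. We fix $L$ so that $\alpha F(1)\ge i^*-\varepsilon/3$.

Now let $d=2^\ell$ and label the coordinates by $k\in\mathbb F_2^\ell$. Let $\mathcal G$ be the group of the $2d^2$ maps $(gx)_k=\pm(-1)^{b\cdot k}x_{k+b'}$, with $b,b'\in\mathbb F_2^\ell$.

**Lemma.** *There are finite $\mathcal G$-invariant lists $(x_w)_{w\in\mathcal W}$, with $|x_w|^2=d$, such that a uniformly chosen entry $X$ has mean zero and covariance $\mathbb 1$, and as $d\to\infty$*

$$
\frac1d\ln|\mathcal W|\to B_L,\qquad F_d(u)\equiv\frac1d\,I\big(X;\sqrt{u/\alpha}\,X+Z\big)\to F(u)\quad(u\ge0).
$$

*Proof.* Take a tree of depth $L$ in which each vertex of level $l-1$ has $\lceil e^{d(B_l-B_{l-1})}\rceil$ children. Give each vertex of level $l\geq1$ an independent $\mathcal N(0,(P_{l-1}-P_l)\mathbb 1)$ vector. Assign to each leaf the sum of the vectors on its path. Let $\tilde X$ be the vector of a uniform leaf, $\gamma=u/\alpha$ and $Y=\sqrt\gamma\tilde X+Z$. Let $\tilde F_d(u)$ be $I(\tilde X;Y)/d$ for the given tree of vectors.

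For an upper bound, reveal the ancestor at level $l$ and apply (13) to the remainder. This gives

$$
\tilde F_d(u)\le B_l+o(1)+\tfrac12\ln(1+\gamma\hat P_l),
$$

where the remainder's mean square per coordinate, $\hat P_l$, tends to $P_l$ in $L^1$. Hence $E(\tilde F_d-F)_+\to0$.

For a lower bound, condition on the chosen leaf, the vectors on its path and $Z$. Consider any leaf whose last common ancestor with it is at level $l$. Its likelihood has conditional mean $\varphi_l(Y)$, the Gaussian density with variance $1+\gamma P_l$ centred at $\sqrt\gamma$ times the first $l$ terms of the path. Such leaves form a fraction at most $e^{-dB_l}$ of all leaves. Jensen's inequality gives

$$
d\,E\tilde F_d\ge-E\ln\sum_{l=0}^Le^{-dB_l}\frac{\varphi_l(Y)}{\varphi_L(Y)}\ge E\min_l\Big[dB_l+\ln\frac{\varphi_L(Y)}{\varphi_l(Y)}\Big]-\ln(L+1).
$$

Here $\ln(\varphi_L/\varphi_l)$ is $\frac d2\ln(1+\gamma P_l)$ plus half the difference of two $\chi^2_d$ variables. So $\liminf E\tilde F_d\ge F$, and therefore $\tilde F_d(u)\to F(u)$ in $L^1$.

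Also $E(|\tilde X|-\sqrt d)^2=O(1)$ on average over the tree. We can therefore fix trees for which this quantity is $o(d)$ and $\tilde F_d\to F$ at all rational $u$. By monotonicity the convergence holds at all $u$.

Next replace $\tilde X$ by $X'=\sqrt d\,\tilde X/|\tilde X|$. Write $I_U(\gamma)=I(U;\sqrt\gamma U+Z)$. For any jointly distributed $U,\Delta$ and $0<\theta<1$,

$$
I_{U+\Delta}(\gamma)\le I_U\Big(\frac\gamma{1-\theta}\Big)+I_\Delta\Big(\frac\gamma\theta\Big)\le\frac{I_U(\gamma)}{1-\theta}+\frac{\gamma E|\Delta|^2}{2\theta}.
$$

For the first step, split the noise into independent parts of variances $1-\theta$ and $\theta$, and observe the two noisy summands separately. The second step uses concavity and (13). Applying this in both directions shows that $X'$ has the same limiting curve.

Finally let $X=gX'$ with $g$ uniform on $\mathcal G$, and let $\mathcal W$ be the set of pairs ($g$, leaf). This changes the information by at most $\ln(2d^2)$. The signs make the mean and the off-diagonal covariances vanish. The shifts make every diagonal covariance equal to one. ∎

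### 4.2 Derivation of the Hamiltonian

For $h\in\mathbb R^d$ define a probability on $\mathcal W$ and its mean,

$$
\pi_h(w)\propto e^{h\cdot x_w/\alpha},\qquad f(h)=\sum_w\pi_h(w)\,x_w .
$$

We first study the ideal neuron $\sigma=f(h)$. Its macro-dynamics is the continuous map

$$
\Psi(m,q)=\frac1d\big(E[X\cdot f(h)],\;E|f(h)|^2\big),\qquad h=mX+\sqrt{\alpha q}\,Z. \tag{17}
$$

Fix $0<\delta\le\varepsilon/3$ with $1-2\delta\ge\sqrt{u_L}$.

*The overlap grows.* All $x_w$ have the same length. So $f(h)$ is the posterior mean of $X$ whenever $m=q=u$, although $f$ does not depend on $u$. By (12),

$$
\Psi(u,u)=(\psi_d(u),\psi_d(u)),\qquad\psi_d(u)=1-2\alpha F_d'(u).
$$

The $F_d$ are concave and converge to $F$. Hence $\limsup2\alpha F_d'(u^{(d)})\le e(u)$ whenever $u^{(d)}\to u>0$. By (16) and compactness, $\psi_d(u)>u$ throughout $[c,1-\delta]$ for large $d$. The orbit of $(c,c)$ therefore has $m>1-\delta$ at some finite time $t_0$.

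*The overlap stays high.* We need this also for $m\ne q$. Put

$$
K(m,s)=\frac1d\,E\ln\sum_w\exp\frac{(mX+sZ)\cdot(x_w-X)}\alpha .
$$

The function $K$ is nonnegative and convex. It is nonincreasing in $m$, because $X\cdot(x_w-X)\le0$. It is even in $s$, hence nondecreasing for $s\ge0$. For $\theta\ge1$, the inequality $\sum y_w^\theta\le(\sum y_w)^\theta$ gives $K(\theta m,\theta s)\le\theta K(m,s)$.

Bayes' formula gives $K(u,\sqrt{\alpha u})=d^{-1}\ln|\mathcal W|-F_d(u)$, which tends to zero at $u=u_L$. Scaling by $\theta=u_L^{-1/2}$ yields $K(\sqrt{u_L},\sqrt\alpha)\to0$. For all $m\ge1-\delta$ and $q\le1$, the first component of $\Psi$ then satisfies

$$
\frac{1-\Psi_1(m,q)}\alpha=-\partial_mK(m,\sqrt{\alpha q})\le\frac{K(m-\delta,\sqrt{\alpha q})}\delta\le\frac{K(\sqrt{u_L},\sqrt\alpha)}\delta\to0 .
$$

We now fix $d$ so large that the overlap grows as above, that $\alpha F_d(1)\ge i^*-2\varepsilon/3$, and that

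$$
\Psi_1\ge1-\delta/2\quad\text{on }[1-\delta,1]\times[0,1]. \tag{18}
$$

*Finitely many states.* For an integer $j$, let $S_j$ consist of the points $x_w$ and of the points $f(y)$ with $y\in j^{-1}\mathbb Z^d\cap[-j,j]^d$. It contains $f(0)=0$, so it contains the states of the cue.

The map $f$ is the gradient of a strictly convex function, so it is injective, and its values lie in the open ball of radius $\sqrt d$. Thus we can attach to each $s\in S_j$ a probability $\nu_s$ on $\mathcal W$ with mean $s$. It is $\pi_y$ if $s=f(y)$, and a point mass if $s=x_w$. The Hamiltonian is

$$
\mathcal H=-\frac12\sum_k\sum_{i\ne i'}J^k_{ii'}\,\sigma_{ik}\sigma_{i'k}+\sum_iV(\sigma_i),\qquad V(s)=\alpha\sum_w\nu_s(w)\ln\nu_s(w), \tag{19}
$$

and the temperature is $T=1/j$. The single-site term rewards an undecided state in proportion to its entropy.

With this choice,

$$
h\cdot s-V(s)=\alpha\ln\sum_we^{h\cdot x_w/\alpha}-\alpha\,\mathrm{KL}(\nu_s\|\pi_h).
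$$

Under the rule (6), the mean of $\alpha\,\mathrm{KL}(\nu_s\|\pi_h)$ exceeds its minimum over $S_j$ by at most $T\ln|S_j|$. As $j\to\infty$, both this excess and the minimum tend to zero, uniformly for $h$ in compact sets. Pinsker's inequality gives $|s-f(h)|^2\le2d\,\mathrm{KL}(\nu_s\|\pi_h)$. So the new state converges to $f(h)$ in mean square, uniformly for such $h$.

The patterns, $S_j$ and $V$ are invariant under $\mathcal G$, so $m_{k,t}$ and $q_{k,t}$ do not depend on $k$. All states have $|s|^2\le d$. Thus the macro-dynamics of (19) maps $[-1,1]\times[0,1]$ into itself, and it converges there uniformly to $\Psi$.

For large $j$, its orbit from $(c,c)$ is therefore in $[1-\delta,1]\times[0,1]$ at time $t_0$. By (18) it never leaves this region.

*The information.* For $t\ge t_0$ we have $E|X-\sigma_t|^2\le2\delta d$. Let $Y=X/\sqrt\alpha+Z$ with fresh noise. The chain rule and (13) give

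$$
I(X;\sigma_t)\ge I(X;Y)-I(X;Y\mid\sigma_t)\ge d\,F_d(1)-\frac{\delta d}\alpha .
$$

Hence $i_t\ge\alpha F_d(1)-\delta\ge i^*-\varepsilon$. This proves Theorem 3. ∎

### 4.3 Three states

The alphabets above are very large. If the features may be coupled to each other, three states already approach the bound of Theorem 1. We make the letter $-1$ so rare that it is recovered even from a weak cue. It then serves as a key for the letter $+1$, which carries nearly all the information.

**Theorem 4.** *Let $0<c<1$, $0<\kappa<1/4$ and $T>0$. There is $\delta>0$ with the following property. Take patterns with $\Pr(\xi=1)=a$, $\Pr(\xi=-1)=\delta^2a$ and $\xi=0$ otherwise, at load $\alpha=\kappa/(a|\ln a|)$. There are Hamiltonians (5) with three-state neurons and $d=1$ such that, from a partial cue of size $c$, as $a\to0$,*

$$
\Pr(\sigma_t\ne\xi)=o(a),\qquad i_t\to(1+\delta^2)\kappa,
$$

*uniformly in $t\ge2$. Moreover $i_0\le c(1+\delta^2)\kappa+o(1)$, so the constant $1/4$ in Theorem 1 is sharp.*

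*Proof.* Choose positive constants with

$$
\sqrt{2\kappa}<\nu<\theta<b,\qquad\lambda^2+2b^2=1,\qquad\delta=\lambda^2c/7 .
$$

Put

$$
A=\begin{pmatrix}\lambda&b\\b&0\end{pmatrix},\qquad\chi(s)=\big(\delta^{-1}1_{s=-1},\;1_{s=1}\big).
$$

The letter $s$ is represented by the state $\chi(s)/\sqrt a$. The vector $X$ is obtained by centring $\chi(\xi)/\sqrt a$ and multiplying by the inverse square root of its covariance, so $\sqrt a\,X=\chi(\xi)+O(a)$. Set $V(0)=0$, $V(1)=b\theta/a$ and $V(-1)=3/(\delta a)$.

With $y=\sqrt a\,h$, the rule (6) gives the letter $s$ a weight $e^{G_s/(aT)}$, where

$$
G_0=0,\qquad G_{+}=b(y_1-\theta),\qquad G_{-}=(\lambda y_1+by_2-3)/\delta. \tag{20}
$$

A letter whose score trails another by a fixed margin is chosen with probability exponentially small in $1/a$.

Suppose that at some time $\Pr(\sigma\ne0,\sigma\ne\xi)\le\eta a$, and let $\rho_\pm=\Pr(\sigma=\xi\mid\xi=\pm1)$. Both moment matrices in (8) are then $\operatorname{diag}(\rho_-,\rho_+)+O(\eta+a)$. Therefore

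$$
y_1=\rho_-\big(\lambda\delta^{-1}1_{\xi=-1}+b\,1_{\xi=1}\big)+z_1,\qquad y_2=\rho_+b\,\delta^{-1}1_{\xi=-1}+z_2. \tag{21}
$$

Given $\xi$, each $z_l$ is Gaussian with mean $O(\eta+a)$ and variance at most $(1+O(\eta))\kappa/|\ln a|$. Since $\nu^2>2\kappa$, we can fix $\eta$ so small that the event $|z_1|,|z_2|\le\nu$ fails with conditional probability $o(a)$. On this event, if $\rho_-\ge c$:

- For $\xi\ne-1$, we have $\lambda y_1+by_2\le2\lambda b+b^2\le2$, so $G_-\le-1/\delta$.
- For $\xi=0$, we also have $G_+\le-b(\theta-\nu)$.
- For $\xi=-1$, we have $\lambda y_1+by_2\ge7-2$, so $G_-\ge2/\delta$, while $G_+\le1/\delta$.

At the next time, therefore, $\Pr(\sigma\ne0,\sigma\ne\xi)=o(a)$ and $\rho_-=1-o(1)$.

Suppose in addition that $\rho_-\ge1-\eta$, with $\eta$ small enough. At a site with $\xi=1$ we then have $y_1\ge(b+\theta)/2$ with probability $1-o(1)$. So the next $\rho_+$ is $1-o(1)$ as well.

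These estimates are uniform over all laws satisfying the hypotheses. The cue has no wrongly active neuron and has $\rho_-=c$. Induction gives $\Pr(\sigma_t\ne\xi)=o(a)$ uniformly in $t\ge2$.

Fano's inequality now gives $H(\xi|\sigma_t)=o(a|\ln a|)$, while $H(\xi)\sim(1+\delta^2)a|\ln a|$. Finally, $I(\xi;\sigma_0)\le cH(\xi)$. ∎

The same example shows that Theorem 1 needs reciprocity. Delete the upper right entry of $A$ in the couplings, normalize by $\lambda^2+b^2=1$, and keep the scores (20). Only the signal in $y_2$ disappears from (21), and the proof used only that it is nonnegative. Every $\kappa<1/2$ is then allowed.

## 5. Phase diagram

By Theorems 2 and 3, $i^*(\alpha,c)$ is the supremum of the information over networks of BEG type with cue quality $c$ in every feature. The value is the same whether one takes the best time $t\ge1$ or the limit of long times.

The line $c=1-\alpha$ divides the $(\alpha,c)$ plane into two regions. Above it, a better cue raises the optimum. Below it, the optimum does not depend on the cue. The boundary values are

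$$
i^*(\alpha,1)=\frac\alpha2\ln\Big(1+\frac1\alpha\Big),\qquad
i^*(\alpha,0^+)=\begin{cases}\dfrac\alpha2\ln\dfrac1\alpha+\dfrac{\alpha^2}4,&\alpha\le1,\\[2mm]\dfrac14,&\alpha\ge1.\end{cases}
$$

The first is Shannon's formula for the cross-talk channel. The second saturates at one pattern per connection. Optimizing over the load gives the trade-off between information and basin of attraction,

$$
\sup_\alpha i^*(\alpha,c)=\frac{1+c^2}4 .
$$

Some values, in nats per coupling, are:

| $\alpha$ | $c\to0$ | $c=1/2$ | $c=1$ |
|---|---|---|---|
| 0.2 | 0.171 | 0.171 | 0.179 |
| 0.5 | 0.236 | 0.236 | 0.275 |
| 1 | 0.250 | 0.265 | 0.347 |
| $\infty$ | 0.250 | 0.313 | 0.500 |

For comparison, [1] reports about $0.15$ nat per connection at $a=0.6$ and $\alpha\approx0.2$, starting from the pattern itself. That is $0.075$ per coupling. At the same load, Hamiltonians of the same type with larger alphabets recall more than twice as much, from a partial cue of any prescribed positive size.

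For $\alpha>1$ the network in Theorem 3 must depend on $c$. For a fixed pattern law, expanding the posterior mean gives $\psi(\gamma\mathbb 1)=\gamma\mathbb 1+o(\gamma)$. Hence $\psi_{kk}(c\mathbb 1/\alpha)\le c$ for small $c$. The induction in Theorem 2 then gives $r_{k,t}\le c$, and so $i_t\le c/2$ for all $t\ge1$.

## 6. Conclusions

In the extremely diluted network with additive, centred learning, the symmetry behind a Hamiltonian has an exact cost. Recall can add $1/4$ nat per coupling to the cue and no more, and a three-state Hamiltonian approaches this amount.

Within the BEG type, the optimal information is given by (1) at every load and every positive cue quality. The Hamiltonians (19) that approach it keep the quadratic Hebbian term of [1]. They add undecided states with an entropic single-site potential, and they use patterns that can be recovered layer by layer.

The proofs rely on the absence of feedback loops, so they do not cover symmetric dilution or full connectivity. Non-additive rules, such as clipped synapses, are also outside their scope. At fixed load, the number of states needed to come within $\varepsilon$ of (1) remains to be determined.
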